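# Exact Feasibility in Finite Precision for Optimization with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Feasible methods for the constraint $X^\top X=I$, $X\in\mathbb R^{n\times p}$, are feasible only up to rounding errors. The standard exact constructions use numbers whose length grows linearly with $p$. We show that short binary numbers suffice. For $n\ge5$ and every $p\le n$, each matrix with orthonormal columns is within $\epsilon$ of a matrix with exactly orthonormal columns whose entries are fixed-point numbers with $O(\log(n/\epsilon))$ bits. This order is optimal, and the statement fails for $2\le n\le4$. For $n\ge6$, a randomized algorithm finds the matrix with $O(np^2+p\log^2(n/\epsilon))$ expected word operations. It yields an exactly feasible gradient method whose word length does not grow along the iterations. For $n\ge C_0p$ and $\epsilon\le(C_0p)^{-C_0}$, where $C_0$ is a large absolute constant, we determine the optimal word length up to an additive constant. It is
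$$\max\{2\log_2(1/\epsilon)+\tfrac12\log_2p,\ \log_2(1/\epsilon)+\tfrac12\log_2n\}.$$
Thus, as $\epsilon\to0$, exactness doubles the precision needed for such tall matrices in the worst case. For most of them the factor is only $1+O(p/n)$.

**Keywords** Orthogonality constraint · Stiefel manifold · feasible method · exact arithmetic · bit complexity · integral quadratic form · strong approximation

**Mathematics Subject Classification (2020)** 90C30 · 65F25 · 65G50 · 11E12 · 68Q25

## 1 Introduction

A feasible method for the problem
$$\min_{X\in\mathbb R^{n\times p}}\ \mathcal F(X),\quad\text{s.t. } X^\top X=I \tag{1}$$
is meant to keep every iterate on the Stiefel manifold $\mathcal M_n^p:=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$. The Cayley scheme of Wen and Yin [22] does so with $O(np^2)$ operations on real numbers per step. A machine that keeps $b$ bits after the binary point can store only the feasible points in
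$$\mathcal M_n^p(q):=\mathcal M_n^p\cap q^{-1}\mathbb Z^{n\times p},\qquad q=2^b .$$
These correspond to the integer solutions of the $p(p+1)/2$ quadratic equations $Z^\top Z=q^2I$. Rounding the entries of a feasible matrix generally violates the equations, while running the Cayley scheme in rational arithmetic makes the numbers grow from step to step.

This paper asks whether a method can be exactly feasible with short words, and at what price. For a positive integer $q$, define, in the spectral norm,
$$\rho(n,p,q):=\max_{X\in\mathcal M_n^p}\operatorname{dist}\big(X,\mathcal M_n^p(q)\big),\qquad b(n,p,\epsilon):=\min\{b:\rho(n,p,2^b)\le\epsilon\}.$$

### 1.1 Exact Rounding

Our first result covers all shapes, including square matrices:
$$b(n,p,\epsilon)=\Theta\big(\log(n/\epsilon)\big)\qquad\text{for } n\ge5,\ \ 1\le p\le n,\ \ 0<\epsilon<\tfrac16, \tag{2}$$
with absolute constants (Lemma 1 and Theorem 1). For $n\ge6$ the rounding takes $O(np^2+p\log^2(n/\epsilon))$ expected operations on words of this length. Applying it after each Cayley step gives an exactly feasible method with the usual $O(\epsilon^{-2})$ iteration bound for smooth objectives (Theorem 2).

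Our second result is sharp. There is an absolute constant $C_0$ such that, for $n\ge C_0p$ and every integer $q\ge\max\{\sqrt n,(C_0p)^{C_0}\}$,
$$\frac1{11}\left(\frac{p^{1/4}}{\sqrt q}+\frac{\sqrt n}{q}\right)\le\rho(n,p,q)\le33\left(\frac{p^{1/4}}{\sqrt q}+\frac{\sqrt n}{q}\right) \tag{3}$$
(Theorem 3). The term $\sqrt n/q$ is the error of ordinary rounding, and $p^{1/4}/\sqrt q$ is the price of exactness. For most tall matrices the exponent of $q$ improves from $-1/2$ to $-1+O(p/n)$ (Theorem 4). Some restriction on $p$ is necessary, since (3) is false for $p=n$ (Proposition 1).

Both upper bounds use one correction. We shrink $qX$ slightly and round it to an integer matrix $Y$. We then find an integer matrix $W$ with
$$Y^\top W=0,\qquad W^\top W=q^2I-Y^\top Y, \tag{4}$$
so that $(Y+W)/q$ is exactly feasible. If $X$ has many zero rows, $W$ can be placed in them. To obtain (2), we write any $X$ as a product of a *bounded number* of block reflections whose frames have many zero rows, so only boundedly many denominators are multiplied. To obtain (3), we use no products. We instead build substitutes for zero rows inside the lattice of integer vectors orthogonal to $Y$.

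The constant $C_0$ and the upper constant in (2) are large, and we have not optimized them. We make no claim about a specific format such as double precision.

### 1.2 Relationships to Existing Work

#### 1.2.1 Feasible methods

Retraction methods are usually analyzed over the real numbers [1,5]. Wen and Yin [22] observe that their iterates can drift off the manifold, and they repair them by Gram–Schmidt. Jiang and Dai [12] design updates that keep this drift under control. These remedies make the violation small but do not remove it.

#### 1.2.2 Rational orthogonal matrices

Exact rational rotations in dimensions two and three are studied in [6,17], and rational points on spheres in [3,21]. Bahrdt and Seybold [3] also show that floating-point numbers give only trivial unit vectors in $\mathbb R^2$ and $\mathbb R^3$. Del Pia [7] uses rational Jacobi rotations in the Turing model for mixed integer quadratic programming.

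For general $p$, one can round the parameters of a Cayley transform, or round $p$ Householder vectors one at a time, as is done for quantum circuits in [13]. Both approaches give $O(p\log(n/\epsilon))$ bits per entry, which is the best earlier bound known to us that is uniform in the dimension. The bound (2) removes the factor $p$.

#### 1.2.3 Strong approximation

For a fixed group, Ghosh, Gorodnik and Nevo [9] obtain rates of approximation by points with restricted denominators. Their exponents and constants depend on the group. For $p=1$ and fixed $n\ge5$, Sardari [20] proves $\rho(n,1,q)=q^{-1/2+o(1)}$ by the circle method. In its range, (3) extends this exponent to matrices, removes the $o(1)$, and determines the dependence on $n$ and $p$.

The second equation in (4) asks for a representation of one quadratic form by another. The classical existence theorem [11] has a threshold that depends on the ambient lattice. Our lattice changes with $q$, so we need a quantitative construction.

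#### 1.2.4 Borrowed techniques

Kliuchnikov, Maslov and Mosca [14] restore the norm of one rounded vector by placing four squares in spare coordinates. Lemma 2 below is the integral Gram root algorithm of Ducas, Galbraith, Prest and Yu [8], transferred from spare coordinates to more general lattices. The odd–even factorization in Lemma 5 goes back to Ammar, Gragg and Reichel [2].

### 1.3 Applications

**Short certificates.** By (2), for $n\ge5$ every 1-Lipschitz objective has an exactly feasible $\epsilon$-minimizer described by $O(np\log(n/\epsilon))$ bits. One integer matrix product verifies its feasibility.

**Exact changes of basis.** Let $n\ge5$ and let $S$ be symmetric with $\|S\|\le1$. Rounding an eigenbasis gives an exactly orthogonal $Q$, with $O(\log(n/\epsilon))$-bit entries, such that $Q^\top SQ$ is within $\epsilon$ of a diagonal matrix. This matrix has exactly the spectrum of $S$.

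### 1.4 Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The matrix $E\in\mathcal M_n^p$ consists of the first $p$ columns of the identity. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants unless a subscript indicates otherwise.

An *operation* is an addition, multiplication, comparison, integer division, integer square root or random draw on integers of the stated length. A real input is supplied to that number of bits. An integer $r\ge2$ can be written as a sum of four squares with $O(\log^2r)$ expected operations on $O(\log r)$-bit integers, unconditionally [18]; see also [19].

### 1.5 Organization

Section 2 proves the lower bounds and develops the correction (4). Section 3 gives the rounding algorithm and the exactly feasible method. Section 4 determines the optimal precision for tall matrices.

## 2 A Constraint-Restoring Correction Scheme

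### 2.1 Necessary Conditions

Put
$$B(n,p,\epsilon):=\max\{2\log_2(1/\epsilon)+\tfrac12\log_2p,\ \log_2(1/\epsilon)+\tfrac12\log_2n\}.$$

**Lemma 1** *Let $n\ge2$ and $r:=\min\{p,\lfloor n/2\rfloor\}$.*

*1) If $n\le4$, then $\mathcal M_n^p(2^b)$ lies in the finite set $\mathcal M_n^p(2)$ for every $b$.*

*2) If $q\ge\sqrt n$, then $\rho(n,p,q)\ge\max\{r^{1/4}/(8\sqrt q),\ \sqrt n/(3q)\}$.*

*3) If $\epsilon<1/6$, then $b(n,p,\epsilon)\ge\max\{1,\ B(n,r,\epsilon)-6\}$.*

*Proof* Part 1): If a sum of at most four integer squares is divisible by 8, then all its terms are even. So a denominator $2^b$ with $b\ge2$ can be halved.

Part 2): Deleting columns shows that $\rho$ is nondecreasing in $p$, so we may assume $p=r$. A unit vector whose last $n-1$ entries equal $1/(2q)$ is at distance at least $\sqrt{n-1}/(2q)\ge\sqrt n/(3q)$ from $q^{-1}\mathbb Z^n$. This gives the second bound.

For the first, let $2T$ be an $r\times r$ principal submatrix of a symmetric Sylvester–Hadamard matrix of order less than $2r$. Then $\|T\|\le\sqrt r$. The matrix $S:=\lceil\sqrt r\,\rceil I+T$ satisfies $0\preceq S\preceq3\sqrt r\,I$, and all its entries lie in $\mathbb Z+\frac12$. Let $X\in\mathcal M_n^r$ have the blocks $I-S/(2q)$, $\big(I-(I-S/(2q))^2\big)^{1/2}$ and $0$. For feasible $X'$ put
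$$S(X'):=q(X'-E)^\top(X'-E)=q(2I-E^\top X'-X'^\top E).$$
Then $S(X)=S$, whereas $S(X')$ is an integer matrix when $X'\in\mathcal M_n^r(q)$. In that case $\|S-S(X')\|\ge\sqrt r/2$.

Write $w:=r^{1/4}/\sqrt q$ and $d:=\|X-X'\|$. Since $\|X-E\|\le\sqrt3\,w$, we obtain $w^2/2\le d(2\sqrt3\,w+d)$. This forces $d\ge w/8$.

Part 3): If $2^b<\sqrt n$, apply part 2) to the power of two in $[\sqrt n,2\sqrt n)$, whose grid is finer. This gives $\rho(n,p,2^b)>1/6$. Otherwise part 2) applies to $q=2^b$ directly. ∎

Floating-point formats do not avoid the square root in part 2). A number below 1 with a $b$-bit significand is at most $1-2^{-b}$. Hence every representable unit vector other than $e_1$ is at distance at least $2^{(1-b)/2}$ from $e_1$.

### 2.2 The Correction Scheme

Write $(x|y):=\frac12x^\top y$. A *pad of size* $\Gamma\ge1$ is a subgroup $\Lambda\subset\mathbb Z^n$ with three properties:

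- The form $(\cdot|\cdot)$ is integer-valued on $\Lambda$.
- There are $u,v\in\Lambda$ with $(u|v)=1$ and $(u|u),(v|v)\le\Gamma$.
- Every integer $r\ge\Gamma$ equals $(z|z)$ for some $z\in\Lambda$.

Identify $\mathbb Z^4$ with the ring $\mathcal H$ of quaternions with integer coefficients. By the four-square theorem, $(1+\mathbf i)\mathcal H$ is a pad of size 1. So any four coordinates carry a pad.

**Lemma 2** *Let $5p$ mutually orthogonal pads of size $\Gamma$ be given, and let $N\ge(100p\Gamma)^{10}$. For every symmetric $R\in\mathbb Z^{p\times p}$ with $NI\preceq R\preceq4NI$, there is a matrix $W$ with columns in the sum of the pads such that $W^\top W=2R$.*

*Proof* Label the pads $\Lambda_{is}$ for $1\le i\le p$ and $0\le s\le4$, with distinguished vectors $u_{is},v_{is}$. Column $j$ of $W$ will be $w_j+w_j'+w_j''$. The three parts use different pads, so their Gram matrices add.

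*Coarse part.* Take the Cholesky factorization $R-\frac N2I=F^\top F$, so that $\|F\|\le2\sqrt N$. Choose integers $k_{ij}$ with
$$\big|k_{ij}\sqrt{(u_{i3}|u_{i3})}-F_{ij}\big|\le\sqrt\Gamma,$$
and put $w_j:=\sum_ik_{ij}u_{i3}$. The integers $R'_{ij}:=R_{ij}-(w_i|w_j)$ satisfy
$$\big|R'_{ij}-\tfrac N2\delta_{ij}\big|\le4\sqrt{Np\Gamma}+p\Gamma\le N^{3/5}/20. \tag{5}$$

*Off-diagonal entries.* Let $\beta:=\lceil N^{1/5}\rceil\ge10^4p^2\Gamma^2$. With integers $|a_{ijs}|<\beta$ still to be chosen, put
$$w_j':=\sum_{s=0}^2\beta^su_{js}+\sum_{i<j}\sum_{s=0}^2a_{ijs}v_{is}.$$
For $i<j$ we have
$$(w_i'|w_j')=\sum_{s=0}^2a_{ijs}\beta^s+f_{ij},\qquad f_{ij}:=\sum_{l<i}\sum_{s=0}^2a_{lis}a_{ljs}(v_{ls}|v_{ls}).$$
Process $i=1,2,\dots$ in order. At stage $i$ the number $f_{ij}$ is already known, and $|f_{ij}|\le3p\Gamma\beta^2\le\beta^3/20$. By (5), $|R'_{ij}-f_{ij}|<\beta^3$. Let $a_{ij0},a_{ij1},a_{ij2}$ be the base-$\beta$ digits of this integer, taken with its sign. Then $(w_i'|w_j')=R'_{ij}$.

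*Diagonal entries.* We have
$$(w_j'|w_j')\le3\Gamma\beta^4+3p\Gamma\beta^2\le64\Gamma N^{4/5}\le N/100.$$
By (5), the integer $r_j:=R'_{jj}-(w_j'|w_j')$ is at least $N/4\ge\Gamma$. Choose $w_j''\in\Lambda_{j4}$ with $(w_j''|w_j'')=r_j$. These vectors are mutually orthogonal, so the off-diagonal entries are unchanged. ∎

The proof is an algorithm. It needs the entries of the well-conditioned factor $F$ only to within $1/2$. For pads on separate groups of four coordinates, it uses $O(p^3)$ operations on $O(\log N)$-bit numbers and $p$ four-square decompositions.

**Lemma 3** *Let $X\in\mathcal M_n^p$, $0<5N\le q^2$ and $t:=\sqrt{q^2-5N}$. Suppose that $Y=tX+D$ is an integer matrix with*
$$Y\equiv qE\pmod 2,\qquad 2q\|X^\top D\|+\|D\|^2\le3N. \tag{6}$$
*Then $\|Y\|\le q$. Suppose further that there are $5p$ mutually orthogonal pads of size $\Gamma$, all orthogonal to the columns of $Y$, and that $N\ge(100p\Gamma)^{10}$. Then*
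$$\operatorname{dist}\big(X,\mathcal M_n^p(q)\big)\le7\sqrt N/q. \tag{7}$$

*Proof* By (6), the matrix
$$2R:=q^2I-Y^\top Y=5NI-t(X^\top D+D^\top X)-D^\top D$$
has even entries and eigenvalues in $[2N,8N]$. In particular $\|Y\|\le q$. Lemma 2 gives an integer matrix $W$ satisfying (4), so $(Y+W)/q\in\mathcal M_n^p(q)$. Finally,
$$\|Y+W-qX\|\le(q-t)+\|D\|+\|W\|\le(\sqrt5+\sqrt3+\sqrt8)\sqrt N<7\sqrt N.\qquad∎$$

If $5N>q^2$, then (7) holds trivially, because $E\in\mathcal M_n^p(q)$ and $\|X-E\|\le2$.

## 3 Rounding with Logarithmic Word Length

### 3.1 Factorization into Few Reflections

Let $n\ge5$. Call $J=I-2VV^\top$, with $V\in\mathcal M_n^r$, a *padded reflection* if either $V$ has at least $20r$ zero rows, or $r=1$ and $V$ has at most two nonzero entries.

**Lemma 4** *Let $J=I-2VV^\top$ be a padded reflection, and let $q\ge(100n)^{10}$ be even. There is $V'\in\mathcal M_n^r(q)$ such that $J':=I-2V'V'^\top\in\mathcal M_n^n(q^2)$ satisfies $\|J'-J\|\le56\sqrt{n/q}$. For $n\ge6$, it is found with $O(nr^2+r\log^2q)$ expected operations on $O(\log q)$-bit integers.*

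*Proof* Since $\|J'-J\|\le4\|V'-V\|$, it suffices to obtain $\|V'-V\|\le14\sqrt{n/q}$.

Suppose that $V$ has $20r$ zero rows. Take $N=4nq$ in Lemma 3. Round each entry of $tV$ to an even integer with error at most 2, keeping the zero rows. Then $\|D\|\le2n$, so (6) holds. The zero rows carry $5r$ pads of size 1, and (7) gives the claim.

In the other case, let $V$ be supported on two coordinates. Round these two entries of $(q-3)V$ to odd integers with error at most 2. The resulting vector $y$ has $q-6\le\|y\|\le q$. The deficit $q^2-\|y\|^2$ is at most $12q$ and is congruent to 2 modulo 4. By Legendre's theorem it is a sum of three squares, whose roots we place in three other coordinates. After division by $q$, the error is at most $(6+\sqrt{12q})/q$. For $n\ge6$ there are four free coordinates, so the four-square algorithm can be used instead. ∎

**Lemma 5** *Let $n\ge5$. Every $X\in\mathcal M_n^p$ can be written as $J_1\cdots J_LE$, where $L\le C$ and each $J_l=I-2V_lV_l^\top$ is a padded reflection whose frame $V_l$ has $O(p)$ columns.*

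*For $0<\eta<1/2$, one can compute, to within $\eta$, the frames of such reflections satisfying $\|X-J_1\cdots J_LE\|\le\eta$. This takes $O(np^2)$ operations on $O(\log(n/\eta))$-bit numbers.*

*Proof* *Two factors for a small block.* Reduce an orthogonal $s\times s$ matrix $O$ to upper Hessenberg form $H$ by an orthogonal similarity. Triangularize $H$ by reflections $P_1,\dots,P_{s-1}$, where $P_k$ acts on coordinates $k,k+1$ and makes the $k$th diagonal entry nonnegative. The triangular factor is orthogonal, so it equals $P_s:=\operatorname{diag}(1,\dots,1,\pm1)$. Thus $H=P_1\cdots P_s$.

Put $Q_1:=P_1$. For $k\ge2$, let $Q_k:=Q_{k-1}P_k$ if $k$ is even and $Q_k:=P_kQ_{k-1}$ if $k$ is odd. Define $H_k:=Q_kP_{k+1}\cdots P_s$. For even $k$ we have $H_k=H_{k-1}$. For odd $k$, the matrix $Q_{k-1}$ commutes with $P_{k+1}\cdots P_s$, so $H_k=Q_{k-1}^\top H_{k-1}Q_{k-1}$. Hence $O$ is orthogonally similar to
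$$H_s=\Big(\prod_{k\text{ odd}}P_k\Big)\Big(\prod_{k\text{ even}}P_k\Big).$$
Within each product the factors act on disjoint coordinates. So $O$ is a product of at most two matrices of the form $I-2VV^\top$. Accumulating the similarities takes $O(s^3)$ operations.

Consequently, an orthogonal $n\times n$ matrix that acts on at most $\max\{2,n/21\}$ coordinates is a product of at most two padded reflections.

*The case $n\ge462p$.* A QR factorization of the first $22p$ rows of $X$ gives an orthogonal $O$, acting only on these coordinates, such that the first $21p$ rows of $O^\top X$ vanish. Then $V:=(O^\top X-E)/\sqrt2$ has orthonormal columns and $20p$ zero rows, and
$$X=O(I-2VV^\top)E.$$
Since $22p\le n/21$, three padded reflections suffice.

*The case $n<462p$.* Complete $X$ to an orthogonal matrix. Split the coordinates into at most $C$ blocks of size at most $\max\{1,\lfloor n/42\rfloor\}$. Eliminate the blocks below the diagonal one at a time, column by column, each by a QR factorization acting on two block rows. The result is orthogonal and block triangular, hence block diagonal. So the completed matrix is a product of boundedly many orthogonal matrices, each acting on at most two blocks. The first step applies to each of them. The cost is $O(n^3)=O(np^2)$.

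*Finite precision.* The computation has boundedly many stages. Each is a QR factorization, a Hessenberg reduction, or a multiplication by $O(n^2)$ plane reflections. These procedures are backward stable [10, Chapter 19]. With unit roundoff $\mu$, their computed factors are within $n^C\mu$ of exact factors of a matrix within $n^C\mu$ of the input.

It remains to check the two conclusions that used exact orthogonality of an input.

- If a (block) triangular $T$ is within $\delta\le1/2$ of an orthogonal matrix, then $T^{-1}$ is triangular in the same way and is within $C\delta$ of $T^\top$. So $T$ is within $n^C\delta$ of a (block) diagonal orthogonal matrix.
- A frame within $\delta<1$ of $\mathcal M_n^r$ is within $\delta$ of its polar factor, which has the same zero rows.

Each stage therefore amplifies errors by at most $n^C$, and $\mu=\eta n^{-C}$ suffices for a large enough $C$. ∎

### 3.2 The Rounding Algorithm

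**Theorem 1** *Let $n\ge5$, $1\le p\le n$ and $0<\epsilon<1/2$. There is an integer $b\le C\log(n/\epsilon)$, depending only on $n$ and $\epsilon$, such that every $X\in\mathcal M_n^p$ is within $\epsilon$ of some $X'\in\mathcal M_n^p(2^b)$.*

*For $n\ge6$, a randomized algorithm always returns such an $X'$. It uses $O(np^2+p\log^2(n/\epsilon))$ expected operations on $O(\log(n/\epsilon))$-bit integers.*

*Proof* Let $L_0\ge1$ be the absolute bound on $L$ in Lemma 5, and let $q$ be the least power of two exceeding $(100L_0n/\epsilon)^{10}$. Apply Lemma 5 with $\eta=1/(4q)$, which is accurate enough for the entrywise rounding in Lemma 4. Replace each $J_l$ by the matrix $J_l'$ of that lemma, and evaluate
$$X':=J_1'\cdots J_L'E$$
exactly, from right to left.

Every factor is exactly orthogonal, so $X'\in\mathcal M_n^p(q^{2L_0})$. We may therefore take $b=2L_0\log_2q$. The errors of the factors add, which gives
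$$\|X'-X\|\le\eta+56L_0\sqrt{n/q}\le\epsilon.$$
Each frame has $O(p)$ columns, so applying one factor takes $O(np^2)$ operations. ∎

Together with part 3) of Lemma 1, this proves (2).

### 3.3 An Exactly Feasible Curvilinear Method

Let $G$ be the Euclidean gradient of $\mathcal F$ at a feasible $X$. Following [22], set $A:=GX^\top-XG^\top$ and $\nabla\mathcal F(X):=AX$, and define the Cayley curve $Y(\tau)\in\mathcal M_n^p$ by
$$Y(\tau)=X-\tfrac\tau2A\big(X+Y(\tau)\big). \tag{8}$$

**Algorithm 1: A gradient method with exact rounding**

1. Set $X\leftarrow E$.
2. Estimate $\|A\|_F$ to within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, stop.
3. Compute $Y(1/4)$ to $O(\log(n/\epsilon))$ bits.
4. Round it by Theorem 1 with tolerance $\epsilon^2/(128n)$. Call the result $X$ and return to step 2.

**Theorem 2** *Let $n\ge6$ and $0<\epsilon<1/2$. Suppose that on $\{X:\|X\|\le1\}$ the gradient of $\mathcal F$ is bounded by 1 and is 1-Lipschitz, both in the Frobenius norm. Then all iterates of Algorithm 1 lie in $\mathcal M_n^p(2^b)$ for one $b=O(\log(n/\epsilon))$. The algorithm stops with $\|\nabla\mathcal F(X)\|_F\le\epsilon$ after at most*
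$$128\Big(\mathcal F(E)-\min_{\mathcal M_n^p}\mathcal F\Big)\epsilon^{-2}$$
*updates. Each update uses one gradient, accurate to $O(\log(n/\epsilon))$ bits, and $O(np^2+p\log^2(n/\epsilon))$ expected operations on words of that length.*

*Proof* Write $Y=Y(\tau)$. By (8), $\|Y-X\|_F\le\tau\|A\|_F$ and $Y-X=-\tau AX-\frac\tau2A(Y-X)$. Since $\operatorname{tr}(G^\top AX)=\frac12\|A\|_F^2$, the assumptions give
$$\mathcal F(Y)\le\mathcal F(X)-(\tau/2-\tau^2)\|A\|_F^2.$$
If step 2 does not stop, then $\|A\|_F\ge\epsilon/2$, and the step $\tau=1/4$ decreases $\mathcal F$ by at least $\epsilon^2/64$. Rounding changes $\mathcal F$ by at most $\epsilon^2/128$. This bounds the number of updates. At termination, $\|AX\|_F\le\|A\|_F\le\epsilon$.

For the cost, note that $\|A\|_F^2=2\|G\|_F^2-2\operatorname{tr}((X^\top G)^2)$. With $U=[G,X]$ and $V=[X,-G]$, we have [22, Lemma 4]
$$Y(\tau)=X-\tau U\big(I+\tfrac\tau2V^\top U\big)^{-1}V^\top X.$$
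Here $\|\frac\tau2V^\top U\|\le1/4$, so the $2p\times2p$ system is well conditioned. Steps 2 and 3 thus take $O(np^2)$ operations. Theorem 1 covers step 4. ∎

Any objective with a Lipschitz gradient on $\{\|X\|\le1\}$ meets the assumptions after scaling.

## 4 The Optimal Precision for Tall Matrices

### 4.1 Pads Orthogonal to a Given Matrix

Multiplying reflections loses a constant factor in the word length. We avoid this loss by applying Lemma 3 to $X$ itself, although $X$ may have no zero rows.

We use the following facts. A lattice of rank $k$ has a basis whose product of lengths is at most $k^k$ times its determinant [15]. For an integer lattice, a basis with the factor $2^{k(k-1)/4}$ can be found in polynomial time [16].

**Lemma 6** *Let $Y\in\mathbb Z^{n\times p}$ with $\|Y\|\le q$, and let $m$ be a multiple of 8 with $1920p\le m\le n$. Put $\kappa:=\gamma q^{p/m}$, where $\gamma\in\{m,2^m\}$. Then there are $5p$ mutually orthogonal pads of size $\kappa^{1200}$, all orthogonal to the columns of $Y$.*

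*For $\gamma=2^m$ they can be constructed in polynomial time, and representations of integers by them can be found in expected polynomial time.*

*Proof* We work in the first $m$ coordinates and identify $\mathbb Z^m$ with $\mathcal H^{m/4}$. Let $y_1,\dots,y_p$ be the truncated columns of $Y$. Right multiplication by $\alpha,\alpha'\in\mathcal H$ satisfies
$$(c\alpha)^\top c'=c^\top(c'\bar\alpha),\qquad(c\alpha)^\top(c\alpha')=\|c\|^2\,\alpha^\top\alpha'. \tag{9}$$
Put $M:=\kappa^{200}$. We construct nonzero vectors $c_1,\dots,c_{10p}$ of length at most $M$ with two properties:

- The groups $c_\nu\mathcal H$ are orthogonal to each other and to every $y_j$.
- We have $\|c_\nu\|^2=2g_\nu$ for integers $g_\nu$, and $\gcd(g_{\nu-1},g_\nu)=1$ for even $\nu$.

Suppose that $c_1,\dots,c_{\nu-1}$ have been chosen.

*Many short vectors.* Let $\Lambda\subset\mathbb Z^m$ consist of all vectors orthogonal to every $y_j\alpha$ and $c_\mu\alpha$, where $\mu<\nu$ and $\alpha\in\{1,\mathbf i,\mathbf j,\mathbf k\}$. By (9), $\Lambda$ is closed under right multiplication by $\mathcal H$. Its rank is at least $m-44p\ge7m/8$.

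The determinant of $\Lambda$ equals that of $\mathbb Z^m\cap\Lambda^\perp$. By Hadamard's inequality it is at most $q^{4p}M^{40p}$. Choose a basis of $\Lambda$ whose product of lengths is at most $\gamma^m\det\Lambda$, and let $a_1,\dots,a_k$ be its $k=3m/4$ shortest members. At least $m/8$ members remain, and all basis vectors have length at least 1. Hence
$$\|a_i\|\le\big(\gamma^mq^{4p}M^{40p}\big)^{8/m}\le h:=\kappa^{32}M^{1/6}.$$

*No common divisor.* The lattice $\Lambda$ contains every integer point of its real span. So the $a_i$ stay linearly independent modulo every prime $\ell$. A subspace of $\mathbb F_\ell^m$ on which the dot product vanishes has dimension at most $m/2<k$. Therefore the numbers $a_i^\top a_j$ have greatest common divisor 1.

Let $\delta$ be the greatest common divisor of all $\|a_i\|^2$ and $2a_i^\top a_j$. Then $\delta\in\{1,2\}$, and
$$f(x):=\delta^{-1}\Big\|\sum_ix_ia_i\Big\|^2$$
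is an integer polynomial. List the vectors $e_i$ and $e_i+e_j$ as $x^{(1)},x^{(2)},\dots$. By the choice of $\delta$, no prime divides all the values $f(x^{(s)})$.

*A coprime norm.* Put $g:=1$ if $\nu$ is odd and $g:=g_{\nu-1}$ if $\nu$ is even. Let $d_s$ be the largest divisor of $g/(d_1\cdots d_{s-1})$ that is coprime to $f(x^{(s)})$. These numbers are pairwise coprime, their product is $g$, and they can be computed by repeated gcds.

By the Chinese remainder theorem, there is $x\in\{1,\dots,g\}^k$ with $x\equiv x^{(s)}\pmod{d_s}$ for all $s$. Then $g_\nu:=f(x)$ is positive and coprime to $g$. Let $c_\nu$ be $\sum_ix_ia_i$, multiplied on the right by $1+\mathbf i$ if $\delta=1$. Then $c_\nu\mathcal H\subset\Lambda$ and $\|c_\nu\|^2=2g_\nu$.

For odd $\nu$ we have $g_\nu\le(mh)^2$. It follows that, for either parity,
$$\|c_\nu\|\le2(mh)^3\le\kappa^{100}M^{1/2}=M.$$
This completes the induction.

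*The pads.* Take a pair $c=c_{2i-1}$, $c'=c_{2i}$, with squared norms $2g$ and $2g'$. By (9), the form $(\cdot|\cdot)$ on $c\mathcal H+c'\mathcal H$ has Gram matrix $gI_4\oplus g'I_4$. Choose integers $a,a'$ with $ag+a'g'=1$, $|a|\le g'$ and $|a'|\le g$. Then $u=c+c'$ and $v=ac+a'c'$ satisfy $(u|v)=1$ and $(u|u),(v|v)\le M^6$.

Every integer at least $gg'$ equals $gz+g'z'$ with integers $z,z'\ge0$, and $z,z'$ are sums of four squares. So each pair gives a pad of size $M^6=\kappa^{1200}$.

For $\gamma=2^m$ the bases are supplied by [16], and $\log M=O(m+\log q)$. All remaining steps take polynomial time, except that the four-square decompositions take expected polynomial time. ∎

Since $100p\le\kappa$, Lemmas 3 and 6 give the following criterion:
$$\text{if some } Y \text{ satisfies (6) and } N\ge\kappa^{12010},\text{ then (7) holds.} \tag{10}$$
We now fix $C_0:=25000$.

### 4.2 The Worst Case

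**Theorem 3** *Let $n\ge C_0p$.*

*1) The bounds (3) hold for every integer $q\ge\max\{\sqrt n,(C_0p)^{C_0}\}$.*

*2) If in addition $q\ge2^{C_0^2p}$, then a point of $\mathcal M_n^p(q)$ within the upper bound in (3) of a given $X\in\mathcal M_n^p$ can be found, with probability at least $3/4$, in time polynomial in $n$ and $\log q$.*

*3) For $0<\epsilon\le(C_0p)^{-C_0}$,*
$$B(n,p,\epsilon)-6\ \le\ b(n,p,\epsilon)\ \le\ B(n,p,\epsilon)+14.$$

*Proof* The lower bounds follow from Lemma 1, with $r=p$.

Part 1): Put $N:=\lfloor22(q\sqrt p+n)\rfloor$. We may assume $5N\le q^2$. Round each entry of $tX$ independently to one of its two neighbors in $qE_{ij}+2\mathbb Z$, so that the error $D$ has mean zero. For fixed unit vectors $x,y$, Hoeffding's inequality gives
$$\Pr(|x^\top Dy|>s)\le2e^{-s^2/2}.$$
The unit sphere of $\mathbb R^k$ has a $\frac14$-net with at most $9^k$ points. The norm of a matrix is at most twice the maximum of its bilinear form over two such nets. We apply this once with $x\in\mathbb R^n$ and once with $x$ in the range of $X$, and obtain
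$$\Pr(\|D\|>8\sqrt n)\le2\cdot81^ne^{-8n},\qquad\Pr(\|X^\top D\|>8\sqrt p)\le2\cdot81^pe^{-8p}.$$
Both bounds are below $0.06$. Since $3N\ge17q\sqrt p+65n$, condition (6) holds with probability at least $0.88$.

Take $m=C_0p$ and $\gamma=m$ in Lemma 6. The assumption on $q$ gives $\gamma\le q^{1/C_0}$. Hence $\kappa\le q^{2/C_0}$ and $\kappa^{12010}\le q\le N$. By (10),
$$\operatorname{dist}\big(X,\mathcal M_n^p(q)\big)\le\frac{7\sqrt N}{q}\le33\left(\frac{p^{1/4}}{\sqrt q}+\frac{\sqrt n}q\right).$$

Part 2): Now $\gamma=2^m$ also satisfies $\gamma\le q^{1/C_0}$, so the constructive version of Lemma 6 applies. It suffices to know $tX$ to within $0.01$ in norm, because the slack in $3N\ge17q\sqrt p+65n$ absorbs this error. We stop the randomized steps after ten times their expected running time. By Markov's inequality, the success probability remains above $3/4$.

Part 3): Take $b=\lceil B(n,p,\epsilon)+13\rceil$ and $q=2^b$. Then $q\ge66^2\sqrt p/\epsilon^2$ and $q\ge66\sqrt n/\epsilon$. Part 1) applies and gives $\rho(n,p,q)\le\epsilon$. ∎

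### 4.3 The Typical Case

The matrix that forces the term $p^{1/4}/\sqrt q$ in Lemma 1 has a range that passes very close to short integer vectors. When the range stays away from integer vectors, a better initial rounding is available.

**Theorem 4** *Let $n\ge C_0p$, let $q$ be a positive integer, and let $X$ be uniformly distributed on $\mathcal M_n^p$. With probability at least $1-2^{-n}q^{-p}$,*
$$\operatorname{dist}\big(X,\mathcal M_n^p(q)\big)\le\frac{(nq^{p/n})^{C_0/2}}{q}.$$
*In particular, $(1+O(p/n))\log_2(1/\epsilon)+O(\log n)$ bits give accuracy $\epsilon$ for all but a fraction $2^{-n}$ of $\mathcal M_n^p$.*

*Proof* Put $\Pi:=I-XX^\top$, $T:=\Pi+qXX^\top$ and $\lambda:=18^{-2}q^{-4p/n}$. Call $X$ *bad* if $\|T^{-1}z\|\le\lambda$ for some nonzero $z\in\mathbb Z^n$. Such a $z$ satisfies $\|z\|\le q$ and $\|\Pi z\|\le\lambda$.

For fixed $z\ne0$, the ratio $\|\Pi z\|/\|z\|$ is distributed as the length of $n-p$ coordinates of a uniform unit vector. Write $\mathbb B^k$ for the unit ball of $\mathbb R^k$. The points of $\mathbb B^n$ whose direction makes this length at most $s$ lie in $s\mathbb B^{n-p}\times\mathbb B^p$. Since $\mathbb B^{n-p}\times\mathbb B^p\subset\sqrt2\,\mathbb B^n$, comparing volumes gives
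$$\Pr(\|\Pi z\|\le s\|z\|)\le2^{n/2}s^{n-p}.$$
At most $2n(3r)^{n-1}$ integer vectors have maximum norm $r$. Therefore
$$\Pr(X\text{ is bad})\le2^{n/2}\lambda^{n-p}\sum_{r=1}^q2n\,3^{n-1}r^{p-1}\le9^n\lambda^{n/2}q^p=2^{-n}q^{-p}.$$

Suppose that $X$ is not bad. Banaszczyk's theorem [4] states that the covering radius of a rank-$n$ lattice, times the length of a shortest nonzero dual vector, is at most $n/2$. The dual of $T\mathbb Z^n$ is $T^{-1}\mathbb Z^n$, so $2T\mathbb Z^n$ has covering radius at most $n/\lambda$.

Put $N:=(nq^{2p/n})^{12010}$. As before, we may assume $5N\le q^2$. We can choose $Y=tX+D\equiv qE\pmod2$ so that every column of $TD$ has length at most $n/\lambda$. Then $\|D\|$ and $q\|X^\top D\|$ are both at most $n^2/\lambda\le\sqrt N$, and (6) holds.

Take $\gamma=m=8\lfloor n/8\rfloor$ in Lemma 6, so that $\kappa\le nq^{2p/n}$. By (10), the distance is at most $7(nq^{2p/n})^{6005}/q$, which implies the claim. ∎

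### 4.4 Discussion of the Square Case

For $p=n$ there are too few exactly feasible points for (3) to hold.

**Proposition 1** *For each $n\ge2$ there is $c_n>0$ such that $\rho(n,n,q)\ge c_nq^{-1/2+1/(2n)}$ for all odd primes $q$.*

*Proof* Let $Z\in\mathbb Z^{n\times n}$ satisfy $Z^\top Z=q^2I$, and put $\Lambda:=Z\mathbb Z^n$. This lattice determines $Z$ up to the order and signs of its columns, and it equals $q^2$ times its dual. Its image $U\subset\mathbb F_q^n$ is totally isotropic, say of dimension $k$. Choosing a basis one vector at a time shows that there are $O_n(q^{k(n-k)-k(k+1)/2})$ such subspaces.

Fix $U$ and integer lifts $x_1,\dots,x_k$ of a basis. By duality, for $w\in\mathbb Z^n$ we have $qw\in\Lambda$ exactly when $w\bmod q$ lies in $U^\perp$. So $\Lambda$ is determined by vectors $x_i+qw_i\in\Lambda$, and the $w_i$ matter only through the matrix $(x_j^\top w_i\bmod q)$. Inner products in $\Lambda$ are divisible by $q^2$, which fixes the symmetric part of this matrix. At most $q^{k(k-1)/2}$ choices remain.

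The total exponent is $k(n-k-1)\le(n-1)^2/4$, so
$$|\mathcal M_n^n(q)|=O_n\big(q^{(n-1)^2/4}\big).$$
Covering the orthogonal group by balls of radius $\rho$ requires $\Omega_n(\rho^{-n(n-1)/2})$ balls. Comparing the two counts proves the claim. ∎

## 5 Conclusions

For $n\ge5$, real orthogonality constraints can be satisfied exactly with binary words of length $\Theta(\log(n/\epsilon))$, whatever the number of columns. For $n\ge6$, exactness can be maintained throughout a gradient method at essentially the operation count of the Cayley scheme. For sufficiently tall matrices and small $\epsilon$, the optimal word length is now known to within an additive constant.

Several questions remain open. We do not know the best leading constant in (2) when $p$ is close to $n$. We also do not know whether the upper bound in (3) can be attained in polynomial time when $q$ is only polynomial in $p$. The constants would have to be reduced substantially before an implementation could compete with ordinary reorthogonalization.

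Finally, we have not treated the generalized constraints $X^*MX=K$ of [22], where new arithmetic obstructions appear. For example, a unitary matrix whose real and imaginary parts are binary fractions has determinant in $\{\pm1,\pm i\}$. Such matrices are therefore not dense in the unitary group in any dimension.
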